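\documentclass[a4paper,10pt,onecolumn,conference]{ieeeconf}
\usepackage{mathptmx,amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\def\<{\leqslant}
\def\>{\geqslant}
\def\wh{\widehat}
\def\ol{\overline}
\def\mR{\mathbb{R}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\rank{\mathrm{rank}\,}
\def\im{\mathrm{im}\,}
\def\diag{\mathrm{diag}}
\def\Im{\mathrm{Im}\,}
\def\bra{\langle}
\def\ket{\rangle}
\def\x{\times}
\def\eps{\epsilon}
\def\cC{\mathcal{C}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}

\begin{document}
\title{\LARGE\bf Maximization of the Exact Mean Square Decoherence Time for Partially Isolated Quantum Harmonic Oscillator Memory Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
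\pagestyle{plain}

\begin{abstract}
This paper is concerned with how long a partially isolated subsystem of an open quantum harmonic oscillator can keep its variables within a relative mean-square error $\eps$ of their initial values. Vladimirov and Petersen showed that, for a fixed Hamiltonian which does not conserve these variables, this decoherence time is asymptotically proportional to $\sqrt{\eps}$, and maximized the coefficient over the direct energy coupling of two oscillators. We study the supremum of the decoherence time itself over all such couplings, with no bound on their strength. A rank condition on the stored variables is shown to be necessary and sufficient for the two optimal values to agree asymptotically for all individual Hamiltonians and initial states. A two-time identity yields a coupling-independent upper bound of order $\sqrt{\eps}$ whenever an explicit matrix $\Lambda$ is nonzero. Its coefficient is sharp if the stored variables occupy whole modes, these modes have zero initial cross moments with the others, and a dimension condition holds. If $\Lambda=0$, the supremum is infinite for every $\eps>0$ under transversality and dimension conditions. These conditions are not needed once each oscillator is supplied with two fixed auxiliary modes per stored variable.
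\end{abstract}

\section{INTRODUCTION}

In the storage phase of a quantum memory, selected dynamic variables have to stay near their initial values despite internal dynamics and external quantum noise. For continuous variables, both effects are captured by open quantum harmonic oscillators (OQHOs), which obey linear Hudson-Parthasarathy quantum stochastic differential equations (QSDEs) \cite{HP,JNP}. In this framework, the memory decoherence time $\tau(\eps)$ was introduced in \cite{VP1} as the first time at which the relative mean-square deviation of the stored variables exceeds a level $\eps$.

The closest earlier work is that of Vladimirov and Petersen \cite{VP2} on partially isolated subsystems, whose equations contain no noise term. By \cite[Theorem~1]{VP2}, the decoherence time of such a subsystem is asymptotically proportional to $\sqrt{\eps}$ for a fixed Hamiltonian, unless the stored variables are conserved. The direct energy couplings of two OQHOs which maximize this approximation are characterised in \cite[Theorem~2]{VP2} by a linear equation. Vladimirov, Petersen and Shi have since extended the approximate problem to networks \cite{VPS1} and related strong local maxima of the exact decoherence time to local minima of a finite-horizon cost \cite{VPS2}. These results do not give the global supremum $\tau_*(\eps)$ of the exact decoherence time. The couplings range over a vector space, on which the square-root asymptotic relation is not uniform.

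Strong couplings are known to be able to protect a quantum system. This is the continuous version of the quantum Zeno effect \cite{FP,BFNPY}, which was applied to decoherence control in \cite{FTPNTL} and has a classical counterpart in high-gain feedback \cite{W}. Related approaches to oscillators use control pulses \cite{ABH} or exactly decoupled dark modes \cite{Y,PDP}. In the setting of \cite{VP2}, however, the stored variables are prescribed, the Hamiltonian is time-invariant, and only the interaction between the two oscillators can be changed.

The present paper studies the global problem in this setting. We first prove a version of the square-root law for the supremum over an affine family of energy matrices satisfying a constant rank condition (Theorem~\ref{th:reg}). For two OQHOs, this leads to a necessary and sufficient condition on the stored variables under which the optimal value from \cite{VP2} is asymptotically exact for all data. When it fails, that value is too small for almost all data (Theorem~\ref{th:iff}). We then identify a matrix $\Lambda$, formed from the individual Hamiltonians, which no direct coupling can compensate. If $\Lambda\ne0$, then $\tau_*(\eps)$ has order $\sqrt{\eps}$ and admits an explicit upper bound (Theorem~\ref{th:limit}). This bound is asymptotically attained for memories which occupy whole modes with zero initial cross moments, subject to a dimension condition (Theorem~\ref{th:sharp}), and can exceed the optimal value from \cite{VP2} by an arbitrarily large factor. If $\Lambda=0$, then $\tau_*(\eps)=+\infty$ under transversality and dimension conditions, or without them after adding finitely many fixed auxiliary modes (Theorem~\ref{th:inf}).

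The paper has the following structure. Section~\ref{sec:sys} specifies the model and the two optimization problems. Section~\ref{sec:reg} compares them for affine families of energy matrices. Section~\ref{sec:two} obtains the rank criterion for two OQHOs. Section~\ref{sec:limit} establishes the coupling-independent bound. Section~\ref{sec:strong} attains it by strong couplings. Section~\ref{sec:inf} treats the case $\Lambda=0$.

\section{OPEN QUANTUM HARMONIC OSCILLATORS AS MEMORY SYSTEMS}
\label{sec:sys}

As in \cite{VP2}, consider an OQHO whose vector $X$ of $n$ position-momentum variables satisfies
$$
    [X,X^\rT]=2i\Theta,\qquad
    \Theta:=\frac12 I_{n/2}\otimes\mathbf{J},\qquad
    \mathbf{J}:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
$$
It has the Hamiltonian $\frac12X^\rT RX$, with an energy matrix $R=R^\rT\in\mR^{n\x n}$, and is coupled through a matrix $M\in\mR^{m\x n}$ to a vacuum quantum Wiener process $W$ with the Ito matrix $\Omega:=I_m+iJ$, where $J:=I_{m/2}\otimes\mathbf{J}$. The resulting QSDE is
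\begin{equation}
\label{QSDE}
    \rd X=AX\rd t+B\rd W,\qquad
    A:=2\Theta(R+M^\rT JM),\qquad B:=2\Theta M^\rT,
\end{equation}
and its coefficients satisfy
\begin{equation}
\label{PR}
    A\Theta+\Theta A^\rT+BJB^\rT=0.
\end{equation}
The initial system state is independent of the fields and has finite second moments $\mathbf{E}(X(0)X(0)^\rT)=P+i\Theta\succcurlyeq0$. The real part $P$ is positive definite. Indeed, if $Pv=0$ for a real vector $v$, then $v^\rT(P+i\Theta)v=0$, so that $(P+i\Theta)v=0$, and hence $\Theta v=0$ and $v=0$.

We write $\bra\cdot,\cdot\ket$, $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $(\cdot)^+$ for the Moore-Penrose inverse. For real matrices with $n$ columns, let
$$
    \bra Y,Z\ket_P:=\bra YP,Z\ket,\qquad |Y|:=\|Y\sqrt P\|.
$$
The stored variables are $FX$, where $F\in\mR^{s\x n}$ has full row rank. With $\Phi_t:=F\re^{tA}$, their deviation $\eta(t):=F(X(t)-X(0))$ has the second-moment matrix \cite{VP1,VP2}
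\begin{equation}
\label{Ups}
    \Upsilon(t):=\mathbf{E}(\eta(t)\eta(t)^\rT)
    =(\Phi_t-F)(P+i\Theta)(\Phi_t-F)^\rT+\int_0^t\Phi_vB\Omega B^\rT\Phi_v^\rT\rd v\succcurlyeq0.
\end{equation}
The mean-square deviation and the decoherence time are
\begin{align}
\label{Del}
    \Delta(t)&:=\mathrm{Tr}\,\Upsilon(t)=|\Phi_t-F|^2+\int_0^t\|\Phi_vB\|^2\rd v,\\
\label{tau}
    \tau(\eps,R)&:=\inf\{t\>0:\ \Delta(t)>\delta^2\},\qquad \delta:=|F|\sqrt{\eps},
\end{align}
with $\inf\emptyset:=+\infty$. The abbreviation $\delta$ is used throughout.

Let $F$, $M$, $P$ be fixed, and let $R$ range over an affine space $\cR:=R_*+\cL$, where $\cL$ is a subspace of real symmetric matrices. Our object is the optimal value
\begin{equation}
\label{exact}
    \tau_*(\eps):=\sup_{R\in\cR}\tau(\eps,R).
\end{equation}
If $FB\ne0$, optimization does not affect the leading term. Indeed, for $t\<\tau(\eps,R)$, (\ref{Del}) gives $\delta^2\>t(\|FB\|-O(\delta))^2$ uniformly in $R$, while $\Delta(t)=\|FB\|^2t+O(t^2)$ for any fixed $R$. Hence, $\tau_*(\eps)\sim\delta^2/\|FB\|^2$ as $\eps\to0+$. From now on, we assume the partial isolation condition of \cite{VP2}:
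\begin{equation}
\label{FB}
    FB=0.
\end{equation}
In terms of $E:=2F\Theta$, it reads $EM^\rT=0$ and implies that
$$
    G:=FA=ER,\qquad \Phi_vB=(\Phi_v-F)B.
$$
Therefore, with a constant $c$ which does not depend on $R$,
\begin{equation}
\label{sand}
    |\Phi_t-F|^2\<\Delta(t)\<|\Phi_t-F|^2+ct\max_{0\<v\<t}|\Phi_v-F|^2.
\end{equation}
For a fixed $R$, the Taylor expansion of (\ref{Del}) is
\begin{equation}
\label{Taylor}
    \Delta(t)=|G|^2t^2+\beta t^3+O(t^4),\qquad
    \beta:=\bra G,GA\ket_P+\frac13\|GB\|^2,
\end{equation}
so that $\tau(\eps,R)=\delta/|G|+O(\eps)$ if $G\ne0$. The approximate problem of \cite{VP2} maximizes the leading term and has the optimal value
\begin{equation}
\label{approx}
    \wh\tau_*(\eps):=\frac{\delta}{\gamma},\qquad \gamma:=\min_{R\in\cR}|ER|.
\end{equation}
We denote by $\wh R$ any minimizer in (\ref{approx}). If $\gamma=0$, then $\Delta$ vanishes identically at $\wh R$, and both optimal values are infinite. Otherwise,
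\begin{equation}
\label{lower}
    \tau_*(\eps)\>\tau(\eps,\wh R)=\wh\tau_*(\eps)+O(\eps).
\end{equation}

\section{EXACT AND APPROXIMATE DECOHERENCE TIME MAXIMIZATION}
\label{sec:reg}

The remainder in (\ref{Taylor}) grows with $R$, so this expansion cannot bound (\ref{exact}) from above. We replace it with time averaging, a device familiar from the mean ergodic theorem.

\begin{lem}
\label{lem:av}
For any $R$ and any finite $t$ with $0<t\<\tau(\eps,R)$, the matrix $\ol F:=\frac1t\int_0^t\Phi_v\rd v$ satisfies
\begin{equation}
\label{av}
    |\ol F-F|\<\delta,\qquad t|\ol FA|\<\delta.
\end{equation}
\hfill$\square$
\end{lem}
\begin{proof}
By (\ref{Del}), (\ref{tau}) and continuity, $|\Phi_v-F|\<\delta$ for all $v\in[0,t]$. The first inequality follows by convexity of the norm, and the second from $t\ol FA=\Phi_t-F$.
\end{proof}

In particular, $t(|G|-\delta\|P^{-1/2}AP^{1/2}\|_{\rm op})\<\delta$. Thus, if $\gamma>0$, energy matrices of size $o(\eps^{-1/2})$ cannot improve the leading term in (\ref{lower}). The following theorem gives a condition under which larger ones cannot improve it either.

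\begin{thm}
\label{th:reg}
Suppose (\ref{FB}) holds, $\gamma>0$, and the linear map $\cL\ni L\mapsto\ol F\Theta L$ has the same rank for all $\ol F$ in a neighbourhood of $F$ in $\mR^{s\x n}$. Then
\begin{equation}
\label{reg}
    \tau_*(\eps)=\wh\tau_*(\eps)+O(\eps),\qquad{\rm as}\ \eps\to0+.
\end{equation}
If this map is injective at $\ol F=F$, then, for all small $\eps>0$, the problem (\ref{exact}) has a unique global maximizer. It is a real analytic function of $\sqrt\eps$ near zero which tends to $\wh R$, and, with $\beta$ from (\ref{Taylor}) evaluated at $\wh R$,
\begin{equation}
\label{second}
    \tau_*(\eps)=\frac{|F|}{\gamma}\sqrt\eps-\frac{\beta|F|^2}{2\gamma^4}\eps+O(\eps^{3/2}).
\end{equation}
\hfill$\square$
\end{thm}
\begin{proof}
The quantity $\min_{R\in\cR}|\ol FA|$ is the distance from $2\ol F\Theta(R_*+M^\rT JM)$ to the subspace $\ol F\Theta\cL$. By the constant rank condition, the orthogonal projection onto this subspace is a smooth function of $\ol F$ near $F$. The distance is therefore Lipschitz continuous there, and it equals $\gamma$ at $F$. Hence, (\ref{av}) gives $t(\gamma-C\delta)\<\delta$ for small $\delta$, with $C$ independent of $R$ and $t$. Together with (\ref{lower}), this proves (\ref{reg}).

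In the injective case, $|ER|^2$ is a quadratic function on $\cR$ with a positive definite Hessian, so $\wh R$ is unique. Also, $|\ol FA|\>c_1\|R-\wh R\|-c_2$ for all $R\in\cR$ and all $\ol F$ near $F$, with constants $c_1,c_2>0$. If $\tau(\eps,R)\>\delta/(2\gamma)$, then Lemma~\ref{lem:av} with $t=\delta/(2\gamma)$ yields $|\ol FA|\<2\gamma$. In view of (\ref{lower}), the maximization for small $\eps$ can thus be restricted to a fixed closed ball $\cK\subset\cR$ centred at $\wh R$.

By (\ref{Taylor}), $\Delta(t)=t^2h(t,R)^2$, where $h$ is positive and real analytic near $\{0\}\x\cK$, and $h(0,R)=|ER|$. There is $t_0>0$ such that $th(t,R)$ is strictly increasing in $t\in[0,t_0]$ for every $R\in\cK$. Hence, for small $\delta$, we have $\tau(\eps,R)=\delta\theta(\delta,R)$, where $\theta$ solves
\begin{equation}
\label{theta}
    \theta h(\delta\theta,R)=1.
\end{equation}
By the implicit function theorem, $\theta$ is real analytic near $\{0\}\x\cK$. The function $\theta(0,R)=1/|ER|$ has the unique maximizer $\wh R$, where its Hessian is negative definite. Therefore, all maximizers of $\theta(\delta,\cdot)$ over $\cK$ tend to $\wh R$ as $\delta\to0$. The implicit function theorem, applied to $\partial_R\theta=0$, now gives their uniqueness and analyticity. Finally, $\partial_th(0,\wh R)=\beta/(2\gamma)$, so that $\partial_\delta\theta(0,\wh R)=-\beta/(2\gamma^4)$ by (\ref{theta}). Since $\partial_R\theta(0,\wh R)=0$, this proves (\ref{second}).
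\end{proof}

The case $\cL=\{0\}$ contains \cite[Theorem~1]{VP2}. The energy matrices of the networks in \cite{VPS1} also form affine spaces, so Theorem~\ref{th:reg} applies to them whenever its rank condition holds.

\section{RANK CRITERION FOR OQHO INTERCONNECTION}
\label{sec:two}

We now turn to the coherent feedback interconnection of two OQHOs from \cite[Section~VI]{VP2}. They have $n_1$, $n_2$ variables, so that $n=n_1+n_2$ and $\Theta=\diag(\Theta_1,\Theta_2)$, and individual energy matrices $R_1$, $R_2$. The direct energy coupling matrix $R_{12}\in\mR^{n_1\x n_2}$ is arbitrary and does not affect $M$. The field-mediated coupling adds a fixed term to the off-diagonal block of $R$. Denoting the sum of this term and $R_{12}$ by $N$, we have
\begin{equation}
\label{cR}
    \cR=\{\diag(R_1,R_2)+L(N):\ N\in\mR^{n_1\x n_2}\},\qquad
    L(N):=\begin{bmatrix}0&N\\N^\rT&0\end{bmatrix}.
\end{equation}
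This family is used in the rest of the paper, and no special structure of $M$ is needed.

Matrices $Y\in\mR^{s\x n}$ are partitioned as $Y=[Y_1\ \ Y_2]$, with $Y_k\in\mR^{s\x n_k}$. Since $E_k=2F_k\Theta_k$, the blocks $E_k$ and $F_k$ have the same column space, of dimension
$$
    r_k:=\rank F_k.
$$
The attainable matrices $G=ER$ form the affine space $G^0+\cY$, where
\begin{equation}
\label{cY}
    G^0:=[E_1R_1\ \ E_2R_2],\qquad
    \cY:=\{EL(N)=[E_2N^\rT\ \ E_1N]:\ N\in\mR^{n_1\x n_2}\}.
\end{equation}

\begin{thm}
\label{th:iff}
Let $F$ and $M$ satisfy (\ref{FB}), and consider the condition
\begin{equation}
\label{rank}
    r_1=n_1\qquad{\rm or}\qquad r_2=n_2\qquad{\rm or}\qquad r_1=r_2=s.
\end{equation}

(a) If (\ref{rank}) holds, then so does (\ref{reg}) for all $(R_1,R_2,P)$ with $\gamma>0$. In the first two cases of (\ref{rank}), the remaining assertions of Theorem~\ref{th:reg} also hold.

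(b) If (\ref{rank}) fails, then, for all $(R_1,R_2,P)$ outside the zero set of a nonzero polynomial, $\gamma>0$ and
\begin{equation}
\label{gap}
    \liminf_{\eps\to0+}\frac{\tau_*(\eps)}{\wh\tau_*(\eps)}>1.
\end{equation}
\hfill$\square$
\end{thm}
\begin{proof}
(a) The kernel of $N\mapsto EL(N)$ is given by $E_1N=0$, $NE_2^\rT=0$ and has dimension $(n_1-r_1)(n_2-r_2)$. In each case of (\ref{rank}), this dimension is unchanged by small perturbations of $F$, and in the first two cases it is zero. Hence, Theorem~\ref{th:reg} applies.

(b) Here $r_1<n_1$, $r_2<n_2$ and, without loss of generality, $r_2<s$. Fix unit vectors $x\in\ker E_1$, $y\in\ker E_2$, and let $\wh x,\wh y\in\mR^n$ be their extensions by zeros. The matrix
$$
    \Gamma:=2\Theta L(xy^\rT)=2\Theta(\wh x\wh y^\rT+\wh y\wh x^\rT)
$$
satisfies $F\Gamma=0$. Also, $\wh x^\rT\Gamma=\wh y^\rT\Gamma=0$ since $\Theta$ is antisymmetric and block diagonal, and hence $\Gamma^2=0$. The matrix $G:=E\wh R$ is the unique element of least norm $|\cdot|$ in $G^0+\cY$. Therefore,
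$$
    \psi:=\bra G,G\Gamma\ket_P
$$
is a rational function of $(R_1,R_2,P)$ with no poles for $P\succ0$.

We first show that $\psi\ne0$, which entails $\gamma>0$, implies (\ref{gap}). Let $\wh A$ be the dynamics matrix for $\wh R$, and take $R:=\wh R+\frac\kappa\delta L(xy^\rT)$ with a constant $\kappa$. Then $FA=G$, and
$$
    \frac1\delta(\Phi_{\delta\theta}-F)=G\int_0^\theta\re^{v(\delta\wh A+\kappa\Gamma)}\rd v
    \longrightarrow\theta G+\frac12\kappa\theta^2G\Gamma,\qquad{\rm as}\ \delta\to0+,
$$
uniformly over bounded $\theta\>0$. By (\ref{sand}), in the same sense,
$$
    \frac{\Delta(\delta\theta)}{\delta^2}\longrightarrow\gamma^2\theta^2+\kappa\psi\theta^3+\frac14\kappa^2|G\Gamma|^2\theta^4.
$$
For a small $\kappa$ with $\kappa\psi<0$, the limit is less than $1$ on $[0,1/\gamma]$, and hence on $[0,\theta_0]$ for some $\theta_0>1/\gamma$. Thus, $\tau_*(\eps)\>\theta_0\delta$ for all small $\eps$, which is (\ref{gap}).

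It remains to show that $\psi$ is not identically zero. Choose $u\ne0$ with $u^\rT E_2=0$. Since $E$ has full row rank, $u^\rT E_1\ne0$, and $Ez=u$ for some $z\in\mR^n$. Let $R_1$, $R_2$ be the diagonal blocks of $z\wh x^\rT+\wh xz^\rT$, so that
$$
    H:=E(z\wh x^\rT+\wh xz^\rT)=u\wh x^\rT
$$
is attainable. It satisfies $H\Gamma=0$ and $\bra H,EL(N)\ket=u^\rT E_2N^\rT x=0$ for all $N$. Hence, $G=H$ when $P=I_n$. Now let $P=I_n+\alpha(\Gamma+\Gamma^\rT)$, and let $\cP$ be the Frobenius orthogonal projection onto $\cY$. The matrix $G$ is determined by $G-H\in\cY$ and $\cP(GP)=0$. Differentiation at $\alpha=0$, combined with $H\Gamma=0$, gives
$$
    G'=-\cP(H\Gamma^\rT),\qquad
    \psi'=\bra H,G'\Gamma\ket=-\|\cP(H\Gamma^\rT)\|^2.
$$
Since $H\Gamma^\rT=2u(\Theta\wh y)^\rT$, the functional $\bra H\Gamma^\rT,EL(N)\ket=2u^\rT E_1N\Theta_2y$ of $N$ is nonzero. Therefore, $\cP(H\Gamma^\rT)\ne0$ and $\psi'<0$.
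\end{proof}

Thus, (\ref{rank}) is necessary and sufficient for the approximate optimal value to be asymptotically exact for all $R_1$, $R_2$, $P$. It fails in the natural case where the memory is a proper part of one oscillator, that is, $F_2=0$ and $s<n_1$.

\section{COUPLING-INDEPENDENT BOUND ON DECOHERENCE TIME}
\label{sec:limit}

To bound $\tau_*$ without (\ref{rank}), we introduce a linear map $\cC:\mR^{s\x n}\to\mR^{s\x s}$ and a symmetric matrix $\Lambda$ by
\begin{equation}
\label{Lam}
    \cC(Y):=Y_1E_1^\rT-E_2Y_2^\rT,\qquad
    \Lambda:=\cC(G^0)=E_1R_1E_1^\rT-E_2R_2E_2^\rT.
\end{equation}
The subspace in (\ref{cY}) can be written as
\begin{equation}
\label{range}
    \cY=\{Y:\ \cC(Y)=0,\ \ \im Y_1\subset\im E_2,\ \ \im Y_2\subset\im E_1\}.
\end{equation}
This is the classical solvability criterion for a pair of matrix equations \cite{Pen}. The conditions are clearly necessary, and if they hold, then $EL(N)=Y$ for $N:=E_1^+Y_2+(I_{n_1}-E_1^+E_1)Y_1^\rT(E_2^+)^\rT$.

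In particular, $\cC(G)=\Lambda$ for every coupling. The next lemma extends this property of the initial velocity to finite times. It uses the fact that $\sigma:=\diag(I_{n_1},-I_{n_2})$ commutes with $\Theta$ and anticommutes with every $L(N)$. Symmetries of control Hamiltonians have also been used, in a different way, to derive quantum speed limits \cite{WB}.

\begin{lem}
\label{lem:id}
Under (\ref{FB}), the matrix $\Xi:=\sigma\Theta A^\rT-A\sigma\Theta$ is the same for all $R\in\cR$ and satisfies $F\Xi F^\rT=\Lambda$. Moreover, for all $R\in\cR$ and $t\>0$,
\begin{equation}
\label{id}
    \cC(\Phi_t-F)=\int_0^t\Phi_v\Xi\Phi_{t-v}^\rT\rd v+\Im\Upsilon(t).
\end{equation}
\hfill$\square$
\end{lem}
\begin{proof}
By (\ref{QSDE}),
$$
    \Xi=-2\Theta(R\sigma+\sigma R+M^\rT JM\sigma-\sigma M^\rT JM)\Theta,
$$
where $R\sigma+\sigma R=2\,\diag(R_1,-R_2)$ does not depend on $N$. Since $E^\rT=-2\Theta F^\rT$ and $EM^\rT=0$, it follows that $F\Xi F^\rT=E\,\diag(R_1,-R_2)E^\rT=\Lambda$.

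Put $Y:=\Phi_t-F$. Since $\partial_v(\Phi_v\sigma\Theta\Phi_{t-v}^\rT)=-\Phi_v\Xi\Phi_{t-v}^\rT$, the symmetric part of $\cC(Y)$ is
$$
    \frac12(Y\sigma E^\rT+E\sigma Y^\rT)
    =F\sigma\Theta\Phi_t^\rT-\Phi_t\sigma\Theta F^\rT
    =\int_0^t\Phi_v\Xi\Phi_{t-v}^\rT\rd v.
$$
By (\ref{PR}), its antisymmetric part is
$$
    \frac12(YE^\rT-EY^\rT)
    =Y\Theta Y^\rT+F\Theta F^\rT-\Phi_t\Theta\Phi_t^\rT
    =Y\Theta Y^\rT+\int_0^t\Phi_vBJB^\rT\Phi_v^\rT\rd v,
$$
which is the imaginary part of (\ref{Ups}). Adding the two parts gives (\ref{id}).
\end{proof}

The identity (\ref{id}) leads to a relaxation of the least squares problem (\ref{approx}):
\begin{equation}
\label{ginf}
    \gamma_\infty:=\min\{|Y|:\ Y\in\mR^{s\x n},\ \cC(Y)=\Lambda\}\<\gamma.
\end{equation}
Let $Y_\infty$ be its unique minimizer. Note that $\gamma_\infty>0$ if and only if $\Lambda\ne0$. In that case, since $Y_\infty$ is orthogonal to $\ker\cC$ with respect to $\bra\cdot,\cdot\ket_P$, there is a Lagrange multiplier $S\in\mR^{s\x s}$ such that
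\begin{equation}
\label{dual}
    \bra S,\cC(Y)\ket=\frac1{\gamma_\infty}\bra Y_\infty,Y\ket_P,\qquad Y\in\mR^{s\x n}.
\end{equation}

\begin{thm}
\label{th:limit}
Suppose (\ref{FB}) holds and $\Lambda\ne0$. Then, with $\mu:=\|P^{-1/2}\Xi P^{-1/2}\|_{\rm op}$,
\begin{equation}
\label{limit}
    \tau_*(\eps)\<\frac{\delta(1+\|S\|\delta)}{\gamma_\infty-\mu\|S\|\delta(2|F|+\delta)}
\end{equation}
whenever the denominator is positive. Consequently, as $\eps\to0+$,
\begin{equation}
\label{two}
    \frac{|F|}{\gamma}\sqrt\eps+O(\eps)\<\tau_*(\eps)\<\frac{|F|}{\gamma_\infty}\sqrt\eps+O(\eps).
\end{equation}
\hfill$\square$
\end{thm}
\begin{proof}
Take any $R\in\cR$ and any finite $t\<\tau(\eps,R)$. Since $|\Phi_v-F|\<\delta$ on $[0,t]$ and $F\Xi F^\rT=\Lambda$,
$$
    \|\Phi_v\Xi\Phi_{t-v}^\rT-\Lambda\|
    \<\mu\big(|\Phi_v-F||\Phi_{t-v}|+|F||\Phi_{t-v}-F|\big)\<\mu\delta(2|F|+\delta).
$$
As $\Upsilon(t)\succcurlyeq0$, we also have $\|\Im\Upsilon(t)\|\<\|\Upsilon(t)\|\<\Delta(t)\<\delta^2$. By (\ref{dual}), $\bra S,\Lambda\ket=\gamma_\infty$ and $\bra S,\cC(\Phi_t-F)\ket\<\delta$. The inner product of (\ref{id}) with $S$ therefore yields
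$$
    \delta\>t\gamma_\infty-t\mu\|S\|\delta(2|F|+\delta)-\|S\|\delta^2.
$$
None of the coefficients depends on $R$, which proves (\ref{limit}). Combining it with (\ref{lower}) gives (\ref{two}).
\end{proof}

The upper bound also covers any network with a bipartite direct coupling graph, by regarding the two classes of nodes as two OQHOs.

\section{ATTAINMENT OF THE BOUND BY STRONG COUPLING}
\label{sec:strong}

The lower bounds below rely on the strong coupling limit behind the quantum Zeno effect. The following lemma is known \cite{FP,BFNPY}, and a short proof is included for completeness.

\begin{lem}
\label{lem:Zeno}
Let $\Gamma=\sum_j\omega_j\Pi_j$ be a diagonalizable matrix with distinct eigenvalues $\omega_j\in i\mR$ and spectral projections $\Pi_j$. For any matrix $A$ of the same order, put $\ol A:=\sum_j\Pi_jA\Pi_j$. Then
$$
    \re^{t(A+\lambda\Gamma)}=\re^{t\lambda\Gamma}\re^{t\ol A}+O(1/\lambda),\qquad{\rm as}\ \lambda\to+\infty,
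$$
uniformly over any bounded interval of $t\>0$. \hfill$\square$
\end{lem}
\begin{proof}
The matrix $Z:=\sum_{j\ne k}\Pi_jA\Pi_k/(\omega_k-\omega_j)$ satisfies $\Gamma Z-Z\Gamma=\ol A-A$, so that
$$
    (A+\lambda\Gamma)(I+Z/\lambda)-(I+Z/\lambda)(\ol A+\lambda\Gamma)=(AZ-Z\ol A)/\lambda.
$$
Since $\Gamma$ is skew-Hermitian in a suitable basis, $\re^{t(A+\lambda\Gamma)}$ and $\re^{t(\ol A+\lambda\Gamma)}$ are bounded uniformly in $\lambda$ on bounded time intervals. By variation of constants, they differ by $O(1/\lambda)$. It remains to note that $\ol A$ commutes with $\Gamma$.
\end{proof}

We need such matrices $\Gamma$ of the special form $2\Theta L(N)$. To construct them, endow the space of rows $\mR^{1\x n}$ with the symplectic form
$$
    \{U,V\}:=2U\Theta V^\rT,
$$
which is also applied to matrices of rows. Two subspaces are called $\Theta$-orthogonal if the form vanishes between them, and a subspace is symplectic if the form is nondegenerate on it. Let $\cV_k$ be the space of rows supported on the variables of the $k$th oscillator. In what follows, a block $Y_k$ is identified with its extension by zeros, so that $Y=Y_1+Y_2$.

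\begin{lem}
\label{lem:Gam}
Let $\cW_k\subset\cV_k$, $k=1,2$, be symplectic subspaces of equal dimension. Let the rows of $U_k$ form a canonical basis of $\cW_k$, so that $\{U_1,U_1\}=\{U_2,U_2\}=K$ with $K^2=-I$. Then
\begin{equation}
\label{Gam}
    \Gamma:=2\Theta(U_1^\rT U_2+U_2^\rT U_1)
\end{equation}
has the form $2\Theta L(N)$. Acting on rows, it preserves $\cW:=\cW_1+\cW_2$, satisfies $\Gamma^2=-I$ on $\cW$, and vanishes on the $\Theta$-orthogonal complement of $\cW$. In particular, $\Gamma$ is diagonalizable with spectrum in $\{0,\pm i\}$, and its spectral projections are $I_n+\Gamma^2$ and $-\frac12(\Gamma^2\pm i\Gamma)$. \hfill$\square$
\end{lem}
\begin{proof}
The matrix $U_1^\rT U_2+U_2^\rT U_1$ is symmetric and has zero diagonal blocks. For any row $z$, we have $z\Gamma=\{z,U_1\}U_2+\{z,U_2\}U_1$. This vanishes if $z$ is $\Theta$-orthogonal to $\cW$. Also, $U_1\Gamma=KU_2$ and $U_2\Gamma=KU_1$, whence $U_k\Gamma^2=-U_k$. The space of rows is the direct sum of $\cW$ and its $\Theta$-orthogonal complement, so $\Gamma^3=-\Gamma$, and the spectral assertions follow.
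\end{proof}

Let $\cU_k\subset\cV_k$ be the row space of $F_k$, and let $\cU_k^\perp$ be its $\Theta$-orthogonal complement in $\cV_k$. Put
$$
    \rho_k:=\rank\{F_k,F_k\},\qquad d_k:=n_k-2r_k+\rho_k.
$$
The kernel of the form on $\cU_k^\perp$ is $\cU_k\cap\cU_k^\perp$ and has dimension $r_k-\rho_k$. Any complement of this kernel in $\cU_k^\perp$ is therefore a symplectic subspace of dimension $d_k$. We will use the dimension condition
\begin{equation}
\label{room}
    d_{3-k}\>\min(d_k,2r_k),\qquad k=1,2.
\end{equation}
It holds, for example, if $n_1,n_2\>4s$ or if $d_1=d_2$.

\begin{lem}
\label{lem:kill}
Suppose (\ref{room}) holds, and $\cZ_k\subset\cU_k^\perp$ are subspaces with $\dim\cZ_k\<r_k$ and $\cZ_k\cap\cU_k=\{0\}$. Then there exist a matrix $N$ and a projection $\Pi$, which fixes the rows in $\cU_1+\cU_2$ and annihilates those in $\cZ_1+\cZ_2$, with the following property. For any $R\in\cR$ with dynamics matrix $A$, the energy matrix $R+\lambda L(N)$ yields
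\begin{equation}
\label{kill}
    \Phi_t=F\re^{t\Pi A\Pi}+O(1/\lambda),\qquad{\rm as}\ \lambda\to+\infty,
\end{equation}
uniformly over any bounded interval of $t\>0$. \hfill$\square$
\end{lem}
\begin{proof}
Extend $\cZ_k$ to a complement of $\cU_k\cap\cU_k^\perp$ in $\cU_k^\perp$. In this symplectic space, $\cZ_k$ is contained in a symplectic subspace of any prescribed even dimension between $\min(d_k,2r_k)$ and $d_k$. By (\ref{room}), the dimension $\max_k\min(d_k,2r_k)$ is available for both $k$. Apply Lemma~\ref{lem:Gam} to the resulting subspaces $\cW_k\subset\cU_k^\perp$, and put $\Pi:=I_n+\Gamma^2$. This projection annihilates $\cW$ and fixes $\cU_1+\cU_2$. Since $F\Pi=F$, Lemma~\ref{lem:Zeno} gives (\ref{kill}).
\end{proof}

We say that the stored variables \emph{occupy whole modes} if
\begin{equation}
\label{whole}
    \rho_1=r_1,\qquad\rho_2=r_2,
\end{equation}
that is, if $\cU_1$, $\cU_2$ are symplectic (possibly zero). This is so, for example, when $F$ selects a set of position-momentum pairs from either or both oscillators. These modes have zero initial cross moments with the other modes if
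\begin{equation}
\label{uncor}
    zPw^\rT=0\qquad{\rm for\ all}\ z\in\cU_1+\cU_2,\ \ w\in\cU_1^\perp+\cU_2^\perp.
\end{equation}
For instance, (\ref{uncor}) holds if the other modes are prepared independently in a zero-mean state.

\begin{thm}
\label{th:sharp}
Suppose (\ref{FB}), (\ref{room}), (\ref{whole}), (\ref{uncor}) hold and $\Lambda\ne0$. Then
\begin{equation}
\label{sharp}
    \tau_*(\eps)=\frac{|F|}{\gamma_\infty}\sqrt\eps+O(\eps),\qquad{\rm as}\ \eps\to0+.
\end{equation}
Moreover, there are fixed $R\in\cR$ and $N$ such that $\tau(\eps,R+\lambda L(N))\sim\tau_*(\eps)$ whenever $\lambda=\lambda(\eps)$ satisfies $\lambda\sqrt\eps\to+\infty$. \hfill$\square$
\end{thm}
\begin{proof}
By (\ref{whole}), $\cV_k=\cU_k\oplus\cU_k^\perp$. Let $\Pi_{\rm c}$ be the projection of rows onto $\cU_1+\cU_2$ along $\cU_1^\perp+\cU_2^\perp$. Since $Y_kE_k^\rT=-\{Y_k,F_k\}$, we have $\cC(Y\Pi_{\rm c})=\cC(Y)$ for all $Y$. Also, $|Y\Pi_{\rm c}|\<|Y|$ by (\ref{uncor}). The uniqueness of the minimizer in (\ref{ginf}) then gives $Y_\infty\Pi_{\rm c}=Y_\infty$.

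The matrix $D:=Y_\infty-G^0\Pi_{\rm c}$ satisfies $\cC(D)=0$, and the rows of $D_k$ belong to $\cU_k$. By (\ref{whole}), right multiplication by $E_k^\rT$ is injective on $\cU_k$. Hence, $D_kE_k^\rT$ and $D_k$ have the same rank, and so the same column space. It follows that
$$
    \im D_1=\im(D_1E_1^\rT)=\im(E_2D_2^\rT)\subset\im E_2,
$$
and similarly, $\im D_2\subset\im E_1$. Thus, $D\in\cY$ by (\ref{range}), and there is $R\in\cR$ with
$$
    G=G^0+D=Y_\infty+G^0(I_n-\Pi_{\rm c}).
$$
Let $\cZ_k\subset\cU_k^\perp$ be the row space of the $k$th block of $G^0(I_n-\Pi_{\rm c})$. Its dimension is at most $r_k$, so Lemma~\ref{lem:kill} applies and gives $F\Pi A\Pi=G\Pi=Y_\infty$. By (\ref{kill}), for the energy matrix $R+\lambda L(N)$,
$$
    \Phi_t-F=tY_\infty+O(t^2+1/\lambda),\qquad0\<t\<1.
$$
In view of (\ref{sand}), $\sqrt{\Delta(t)}\<\gamma_\infty t+C(t^2+1/\lambda)$ on this interval, with $C$ independent of $t$ and of large $\lambda$. Therefore,
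$$
    \tau(\eps,R+\lambda L(N))\>\frac{\delta}{\gamma_\infty}-O(\delta^2+1/\lambda).
$$
Together with the upper bound in (\ref{two}), this proves the last assertion, and the choice $\lambda=1/\eps$ proves (\ref{sharp}).
\end{proof}

For example, let $F$ select $s/2$ modes of the first oscillator, in which case (\ref{room}) reads $n_2\>\min(n_1-s,2s)$. Label these modes by $a$, the other modes of the first oscillator by $b$, and the second oscillator by $c$. If $P_{ab}=0$ and $P_{ac}=0$, then (\ref{ginf}) and (\ref{approx}) reduce to
$$
    \gamma_\infty=\|R_{aa}\sqrt{P_{aa}}\|,\qquad
    \gamma^2=\gamma_\infty^2+\big\|R_{ab}(P_{bb}-P_{bc}P_{cc}^{-1}P_{cb})^{1/2}\big\|^2.
$$
The internal coupling $R_{ab}$ thus limits the approximate optimal value but drops out of the leading term of the exact one, and the gain $\gamma/\gamma_\infty$ can be arbitrarily large. When $\gamma>\gamma_\infty>0$, the remark after Lemma~\ref{lem:av} shows that the coupling scale $\eps^{-1/2}$ in Theorem~\ref{th:sharp} cannot be lowered.

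\section{ARBITRARILY LONG DECOHERENCE TIMES}
\label{sec:inf}

It remains to consider the case $\Lambda=0$. Let $T_0$ be the orthogonal projection of $\mR^s$ onto $\im F_1\cap\im F_2$, and put
\begin{equation}
\label{Gk}
    G_k:=(I_s-T_0)E_kR_k,\qquad k=1,2.
\end{equation}
We will use the transversality condition
\begin{equation}
\label{trans}
    ({\rm row\ space\ of}\ G_k)\cap\cU_k=\{0\},\qquad k=1,2.
\end{equation}

We also define an \emph{extended interconnection} by appending $2s$ modes to each oscillator. For the $k$th oscillator, their positions are denoted by $a_kX$, $b_kX$ and their momenta by $a_k'X$, $b_k'X$. Here, $X$ is the extended vector of variables, and each of the four selection matrices has $s$ rows. Thus,
$$
    \{a_k,a_k'\}=\{b_k,b_k'\}=I_s,
$$
and the other brackets between these matrices vanish, apart from those given by antisymmetry. The matrices $F$, $M$ are extended by zeros, and the term $(a_k'X)^\rT b_kX$ is added to the individual Hamiltonian of the $k$th oscillator. The extension depends only on $s$ and changes neither (\ref{FB}) nor $\Lambda$. Its initial state may be any state with finite second moments, and $N$ ranges over all direct couplings of the extended oscillators.

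\begin{thm}
\label{th:inf}
Suppose (\ref{FB}) holds and $\Lambda=0$. Then $\tau_*(\eps)=+\infty$ for every $\eps>0$ in each of the following cases:

(a) for the original interconnection, if (\ref{room}) and (\ref{trans}) hold, where (\ref{trans}) is automatic under (\ref{whole});

(b) for the extended interconnection, with no further conditions. \hfill$\square$
\end{thm}
\begin{proof}
By (\ref{sand}), it suffices to show that, for each fixed $t_*>0$, the quantity $\max_{0\<t\<t_*}|\Phi_t-F|$ can be made arbitrarily small by the choice of the coupling.

The symmetric matrix $\Lambda_0:=E_1R_1E_1^\rT=E_2R_2E_2^\rT$ has its columns in $\im F_1\cap\im F_2$, so that $T_0\Lambda_0=\Lambda_0=\Lambda_0T_0$. Hence, $\cC(T_0G^0)=0$, and $T_0G^0\in\cY$ by (\ref{range}). We can therefore fix $R\in\cR$ whose dynamics matrix $A$ satisfies
\begin{equation}
\label{start}
    FA=G^0-T_0G^0=G_1+G_2.
\end{equation}
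Moreover,
\begin{equation}
\label{GF}
    \{G_k,F_k\}=-(I_s-T_0)\Lambda_0=0.
\end{equation}

(a) By (\ref{GF}), the row space $\cZ_k$ of $G_k$ lies in $\cU_k^\perp$, and its dimension is at most $r_k$. Under (\ref{whole}), $\cU_k\cap\cU_k^\perp=\{0\}$, which gives (\ref{trans}). Whenever (\ref{room}) and (\ref{trans}) hold, Lemma~\ref{lem:kill} applies, and $F\Pi A\Pi=(G_1+G_2)\Pi=0$. Hence, $\Phi_t=F+O(1/\lambda)$ on $[0,t_*]$.

(b) We first tilt the stored variables slightly towards the auxiliary modes. One group of fast modes will then suppress the drift of the tilted variables, and another group will keep the tilt small. Extend the above coupling by zeros, and let $A$ now denote the extended dynamics matrix. Then (\ref{start}) still holds, and the added Hamiltonian gives
$$
    a_kA=\{a_k,a_k'\}b_k+\{a_k,b_k\}a_k'=b_k.
$$
Let $T_k:=E_kE_k^+$ and $F_k':=(E_k^+)^\rT$, with $F_k'$ supported on the original variables of the $k$th oscillator. Then $\{F_k,F_k'\}=T_k$, and $T_kG_k=G_k$ by (\ref{Gk}). For $0<\alpha\<1$, put
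$$
    \ol F_k:=F_k+\alpha T_ka_k,\qquad
    c_k:=a_k'-\alpha F_k'+\{G_k,F_k'\}^\rT b_k',\qquad
    g_k:=G_k+\alpha b_k.
$$
The matrix $\ol F:=\ol F_1+\ol F_2$ satisfies
\begin{equation}
\label{tilt}
    \ol FA=T_1g_1+T_2g_2.
\end{equation}
Let $\cW_k'$ be spanned by the rows of $a_k$, $c_k$, and let $\cW_k''$ be spanned by those of $g_k$, $b_k'$. Both subspaces are symplectic and have dimension $2s$, because
$$
    \{a_k,a_k\}=0,\quad\{a_k,c_k\}=I_s,\qquad
    \{b_k',b_k'\}=0,\quad\{g_k,b_k'\}=\alpha I_s.
$$
They are $\Theta$-orthogonal to each other and to the rows of $\ol F$. Indeed, the only brackets which do not vanish term by term for reasons of support are
$$
    \{g_k,c_k\}=-\alpha\{G_k,F_k'\}+\alpha\{G_k,F_k'\}=0,\qquad
    \{\ol F_k,c_k\}=-\alpha T_k+\alpha T_k=0,\qquad
    \{g_k,\ol F_k\}=\{G_k,F_k\}=0.
$$

Let $\Gamma'$, $\Gamma''$ be the matrices (\ref{Gam}) for the pairs $(\cW_1',\cW_2')$ and $(\cW_1'',\cW_2'')$, respectively. For $\cW_k'$, we use the canonical basis formed by the rows of $a_k$ and $c_k-\frac12\{c_k,c_k\}a_k$, so that $\Gamma'$ is a polynomial in $\alpha$. By Lemma~\ref{lem:Gam} and the above orthogonality, $\Gamma:=\Gamma'+2\Gamma''$ has the form $2\Theta L(N)$ and is diagonalizable with spectrum in $\{0,\pm i,\pm2i\}$. Its spectral projections for $\pm i$ are
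$$
    \Pi_\pm=-\frac12(\Gamma'^2\pm i\Gamma'),
$$
and they are bounded uniformly in $\alpha\in(0,1]$. Its spectral projection for $0$ fixes $\ol F$ and, by (\ref{tilt}), annihilates $\ol FA$. In the notation of Lemma~\ref{lem:Zeno}, this gives $\ol F\re^{t\lambda\Gamma}\re^{t\ol A}=\ol F$.

Now, $F=\ol F-\alpha a$, where $a:=T_1a_1+T_2a_2$ satisfies $a=a(\Pi_++\Pi_-)$. For a fixed $\alpha$, Lemma~\ref{lem:Zeno} therefore shows that the energy matrix $R+\lambda L(N)$ yields
$$
    \Phi_t-F=\alpha a-\alpha\sum_\pm\re^{\pm i\lambda t}a\Pi_\pm\re^{t\Pi_\pm A\Pi_\pm}+O(1/\lambda),\qquad0\<t\<t_*,
$$
where the constant in $O(1/\lambda)$ may depend on $\alpha$. Since $A$ and $a$ do not depend on $\alpha$, and $\Pi_\pm$ are bounded,
$$
    \limsup_{\lambda\to+\infty}\max_{0\<t\<t_*}|\Phi_t-F|\<C\alpha,
$$
with $C$ independent of $\alpha$. Taking first a small $\alpha$ and then a large $\lambda$ completes the proof.
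\end{proof}

Theorems~\ref{th:limit} and~\ref{th:inf}, together with the remark after (\ref{exact}), determine the order of the optimal decoherence time of the extended interconnection for all $F$, $M$, $R_1$, $R_2$, $P$:
$$
    \tau_*(\eps)\ \ {\rm is}\ \
    \begin{cases}
    \text{of order }\eps&\text{if }FB\ne0,\\
    \text{of order }\sqrt\eps&\text{if }FB=0\text{ and }\Lambda\ne0,\\
    \text{infinite}&\text{if }FB=0\text{ and }\Lambda=0.
    \end{cases}
$$
The same classification holds for the original interconnection under (\ref{room}) and (\ref{whole}).

An infinite value can occur even though $\wh\tau_*$ is finite. Let $x_1$, $x_2$ be the position-momentum pairs of the first oscillator and $x_3$ that of the second. Suppose $x_1$ is stored, $M=[0\ \ I_2\ \ 0]$, $P=\frac12I_6$, and the Hamiltonian is $\kappa x_1^\rT x_2+\lambda x_2^\rT x_3$ with a fixed $\kappa>0$. Then $\Lambda=0$ and $|F|=1$, and every $\lambda$ solves the approximate problem, with $\wh\tau_*(\eps)=\sqrt\eps/\kappa$. On the other hand, $\lambda x_1-\kappa x_3$ is conserved, and the one-point second moments are constant because $AP+PA^\rT+BB^\rT=0$. Hence, $\Delta(t)\<4\kappa^2/\lambda^2$ for all $t$, and the decoherence time is infinite as soon as $\lambda\>2\kappa/\sqrt\eps$. In this example, the protection is the familiar dark mode mechanism \cite{FL,PDP}.

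The transversality condition cannot be omitted from Theorem~\ref{th:inf}(a). Let $n_1=n_2=2$, $M=0$, $F=[1\ 0\ 0\ 0]$, $R_1=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $R_2=0$. Then $\Lambda=0$ and (\ref{room}) holds, but $G_1=F_1$. Since $\mathbf{J}N\mathbf{J}N^\rT=-(\det N)I_2$, the first entry $f(t)$ of $\Phi_t$ satisfies
$$
    f(t)-1=\int_0^tf(v)\rd v-(\det N)\int_0^t(t-v)f(v)\rd v.
$$
If $t\<\tau(\eps,R)$, then $f=1+O(\delta)$ on $[0,t]$ uniformly in $N$. Eliminating $\det N$ between the equations at $t$ and $t/2$ gives $t/4=O(\delta+\delta t)$, so that $\tau_*(\eps)=O(\sqrt\eps)$.

Two questions are not settled here. When $\Lambda\ne0$ and neither Theorem~\ref{th:iff}(a) nor Theorem~\ref{th:sharp} applies, the coefficient of $\sqrt\eps$ is only located between the bounds (\ref{two}). When $\Lambda=0$, we do not classify all interconnections without auxiliary modes which violate (\ref{room}) or (\ref{trans}).

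\end{document}
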